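# Exact Meta-Gradients Can Be Less Informative Than First-Order Ones in Over-the-Air Federated Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated meta-learning trains a shared initialization that each client fine-tunes with a few gradient steps. Its first-order variant drops the Hessian factors from the meta-gradient and is usually regarded as a cheaper but weaker substitute. We show that over-the-air aggregation can reverse this ranking, whatever the server does. Consider convex, $L$-smooth, $G$-Lipschitz losses, $K$ inner steps of size $\alpha\le 1/L$, and meta-models in a ball of radius $D$. Suppose all clients upload uncoded exact meta-gradients at a common broadcast point, and the number of clients and the dimension are large relative to the number of rounds. Then no server can guarantee an excess meta-loss below
$$GD\sin\Theta,\qquad \Theta=\min\Big\{K\arcsin\frac{\alpha L}{2-\alpha L},\ \frac\pi2\Big\},$$
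up to an arbitrarily small relative error. At fixed total noise power, first-order uploads reach $O(K^2\alpha^2LG^2)$, independently of $D$. Exact uploads with weight decay attain our lower bound up to this same additive term, so its constant is sharp as $D$ grows.

## Introduction

Personalized federated learning (FL) seeks a separate model for each client of a heterogeneous network. One approach is model-agnostic meta-learning (MAML), in which the server learns an initialization and each client adapts it by gradient descent (Finn, Abbeel, and Levine 2017; Fallah, Mokhtari, and Ozdaglar 2020b). The gradient of the resulting objective contains one Hessian factor per adaptation step. First-order MAML (FOMAML) omits these factors.

Existing theory mostly treats this omission as a loss. Exact MAML finds approximate stationary points to any accuracy, whereas FOMAML has an error floor (Fallah, Mokhtari, and Ozdaglar 2020a). A similar floor appears in federated reinforcement learning (Beikmohammadi, Khirirat, and Magnússon 2026). Recent estimators are accordingly designed to come closer to the exact meta-gradient (Zhang et al. 2026).

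In wireless networks, the uploads can be summed by the channel itself through over-the-air (OTA) computation (Sery and Cohen 2020). Wen, Xing, and Simeone (2024) analyze MAML in this setting, and Li, Chen, and Yang propose OTA-FOMAML. The latter authors observe that their method beats OTA-MAML in experiments. They suggest that the second-order method may be more sensitive to channel noise, and leave the question open. We study the underlying problem: how much can their system be improved by restoring the Hessians, if the server may also be redesigned freely?

We measure performance by the meta-loss, about which less is known than about stationarity. The meta-objective is convex for strongly convex losses with Lipschitz Hessians and a small enough inner stepsize (Finn et al. 2019). Wang et al. (2020) bound the suboptimality of its stationary points by a representation error, and Molybog and Lavaei (2020) study when its landscape is benign. Mishchenko, Hanzely, and Richtárik (2023) analyze FOMAML as a method for a different objective, built from Moreau envelopes. Metz et al. (2021) document failures of exact gradients of unrolled computations. To our knowledge, no earlier work bounds what an arbitrary algorithm can achieve from aggregated exact meta-gradients.

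We prove such a bound for smooth convex clients with bounded gradients and $\alpha L\le1$. For one inner step, many clients and high dimension, the worst-case floor with uncoded exact uploads is $\alpha LGD/(2-\alpha L)$, up to an additive $\frac52\alpha^2LG^2$. The floor with first-order uploads is at most this additive term. The reason is that the Hessian factors can rotate every client's upload until it is orthogonal to the direction in which the meta-model should move. Aggregation then keeps the server from finding a point where this rotation stops.

Our proof uses several known ideas. Hiding a random direction goes back to Nemirovski and Yudin (1983). The closest lower bounds concern approximately convex functions that are flattened on a thin band (Singer and Vondrák 2015; Risteski and Li 2016). Errors of the form "gradient bias times radius" are familiar from inexact oracles (Devolder, Glineur, and Nesterov 2014). In those works the perturbation is chosen freely within a tolerance. Here the gradients are exact, and the perturbation must arise from the adaptation of convex losses. The constant $\sin\Theta$ comes from the theory of operator angles (Gustafson 1968; Krein 1969).

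## System model

An edge server communicates with $N$ clients, and client $n$ has a loss $f_n:\mathbb R^d\to\mathbb R$. Given a meta-model $w$, the client performs $K\ge1$ adaptation steps
$$w_{n,0}=w,\qquad w_{n,j+1}=w_{n,j}-\alpha\nabla f_n(w_{n,j}).\tag{1}$$
The meta-function of $f_n$ is $F_n(w)=f_n(w_{n,K})$. The goal is to solve
$$F^*=\min_{w\in\mathcal W}F(w),\qquad F=\frac1N\sum_{n=1}^NF_n,\qquad \mathcal W=\{w:\|w\|\le D\}.\tag{2}$$
For $K=1$, this is the objective of Li, Chen, and Yang, restricted to a ball. All vector norms are Euclidean, and all matrix norms are spectral.

## Model training procedure

We compare two kinds of upload. The first-order upload and the exact upload are, respectively,
$$\nabla\hat F_n(w)=\nabla f_n(w_{n,K}),\qquad \nabla F_n(w)=J_n(w)\nabla\hat F_n(w),\tag{3}$$
where
$$J_n(w)=\big(I-\alpha\nabla^2f_n(w_{n,0})\big)\cdots\big(I-\alpha\nabla^2f_n(w_{n,K-1})\big).\tag{4}$$
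Each round $t=0,\dots,T-1$ has three stages.

*1) Local Computation:* The server broadcasts $w^t$. Each client computes its upload $v_n^t$, which is $\nabla\hat F_n(w^t)$ in the first-order system and $\nabla F_n(w^t)$ in the exact system.

*2) Analog Aggregation:* All clients transmit at once, and the server receives
$$g^t=\frac1N\sum_{n=1}^Nh_{n,t}v_n^t+\xi_t.\tag{5}$$
The fading coefficients are i.i.d. over clients and rounds, with mean $\mu_h>0$ and variance $\sigma_h^2<\infty$. The noise vectors $\xi_t\sim\mathcal N(0,\sigma_g^2I)$ are independent of each other and of the fading.

*3) Server Update:* A *server* is any randomized rule that chooses each $w^t\in\mathbb R^d$ from the past signals and finally outputs $\hat w\in\mathcal W$. It has unlimited memory and computing power. It may also know all problem parameters and all fading coefficients.

The lower bound covers every server. The upper bounds use Algorithm 1, which needs no fading realizations. With first-order uploads and $(K,\gamma,c)=(1,1,0)$, it is OTA-FOMAML with a projection and a randomly selected output.

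**Algorithm 1: OTA meta-learning with gain and weight decay**

**Input:** rounds $T$, outer stepsize $\beta$, gain $\gamma$, decay $c$

1. Set $w^0=0$.
2. For $t=0,\dots,T-1$, broadcast $w^t$, receive $g^t$, and set
$$w^{t+1}=\operatorname{Proj}_{\mathcal W}\Big(w^t-\beta\Big(\frac{\gamma}{\mu_h}g^t+\frac cDw^t\Big)\Big).$$
3. Return $\hat w$ drawn uniformly from $w^0,\dots,w^{T-1}$.

## Convergence analysis

We work with the following class of losses. A lower bound for this class also holds for any larger, non-convex class.

**Assumption 1.** *Each $f_n$ is twice continuously differentiable with $0\preceq\nabla^2f_n\preceq LI$, and $0<\alpha L\le1$.*

**Assumption 2.** *For all $n$ and $w$, $\|\nabla f_n(w)\|\le G$.*

The results are stated in terms of
$$\vartheta=\arcsin\frac{\alpha L}{2-\alpha L},\qquad \Theta=\min\Big\{K\vartheta,\frac\pi2\Big\},\qquad \varepsilon=K\alpha G^2\min\Big\{2,\frac52K\alpha L\Big\}.\tag{6}$$
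Our main result is the following lower bound.

**Theorem 1.** *Fix $K,\alpha,L,G,D$ with $0<\alpha L\le 1$, a fading law, $\delta\in(0,1)$ and $T\ge1$. There is an $N_0$ with the following property. For every even $N\ge N_0$, every $d\ge N$, every $\sigma_g\ge0$ and every $T$-round server receiving exact uploads, there are losses satisfying Assumptions 1 and 2 for which*
$$\mathbb E[F(\hat w)]-F^*\ge(1-\delta)\,GD\sin\Theta.\tag{7}$$
*Moreover:*

*(a) The losses are infinitely differentiable and bounded below. Their Hessians are Lipschitz, with a constant depending only on $K,\alpha,L,G,D,\delta$.*

*(b) For servers whose broadcasts satisfy $\|w^t\|\le R$, one can take $N_0=CT$ if the fading is sub-Gaussian, and $N_0=C\log(T+1)$ if $\sigma_h=0$. Here $C$ depends only on $K,\alpha,L,G,D,\delta,R$ and the fading law.*

*(c) If $\sigma_g>0$, the losses can be chosen so that also $\nabla F(0)\neq0$ and*
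$$F\Big(-D\frac{\nabla F(0)}{\|\nabla F(0)\|}\Big)-F^*\le\delta\,GD\sin\Theta.\tag{8}$$

*Proof.* See the Appendix. □

The next theorem shows that the bound is sharp up to $\varepsilon$, and that first-order uploads are not subject to it.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) With first-order uploads, $\gamma=1$, $c=0$ and $\beta=D/(V_1\sqrt T)$, Algorithm 1 satisfies*
$$\mathbb E[F(\hat w)]-F^*\le\varepsilon+\frac{DV_1}{\sqrt T},\qquad V_1^2=G^2+\frac{\sigma_h^2G^2/N+d\sigma_g^2}{\mu_h^2}.\tag{9}$$

*(b) Let $\gamma=(1-\alpha L)^{-K/2}\cos\Theta$ if $\Theta<\pi/2$, and $\gamma=0$ otherwise. With exact uploads, $c=G\sin\Theta$ and $\beta=D/(V_2\sqrt T)$, Algorithm 1 satisfies*
$$\mathbb E[F(\hat w)]-F^*\le GD\sin\Theta+\varepsilon+\frac{DV_2}{\sqrt T},\qquad V_2^2=9G^2+\frac{4\sigma_h^2G^2/N+\gamma^2d\sigma_g^2}{\mu_h^2}.\tag{10}$$

*Proof.* See the Appendix. □

To compare the two systems, fix the fading law and the total noise power $d\sigma_g^2$. For each $N$ and $d$, take the minimax value of $\mathbb E[F(\hat w)]-F^*$ over $T$-round servers and losses satisfying Assumptions 1 and 2. Let $\mathcal E_{\rm exact}(T)$ and $\mathcal E_{\rm FO}(T)$ be the suprema of this value over $N$ and $d$ in the two systems.

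**Corollary 1.** *For every $T\ge 1$,*
$$GD\sin\Theta\le\mathcal E_{\rm exact}(T)\le GD\sin\Theta+\varepsilon+O(T^{-1/2}),\qquad \mathcal E_{\rm FO}(T)\le\varepsilon+O(T^{-1/2}).\tag{11}$$
*Furthermore, $GD\sin\Theta/\varepsilon\ge D/(8K\alpha G)$.*

*Proof.* For (11), let $\delta\to0$ in Theorem 1 and note that $V_1,V_2$ are bounded uniformly in $N$ and $d$. Since $\vartheta\ge\alpha L/2$, we have $\sin\Theta\ge2\Theta/\pi\ge\min\{1,K\alpha L/\pi\}$. The last claim follows from (6) and $5\pi/2<8$. □

**Remark 1.** *Fine-tuning moves a model by at most $K\alpha G$. Once $D$ exceeds eight times this distance, first-order uploads have a strictly smaller worst-case floor. The ratio of the floors grows without bound as $D/(K\alpha G)\to\infty$.*

**Remark 2.** *The function $F$ is $G$-Lipschitz, so the output $\hat w=0$ has excess loss at most $GD$. Hence, when $K\vartheta\ge\pi/2$, exact uploads give no better uniform guarantee than no communication at all.*

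**Remark 3.** *Part (c) shows that the sensitivity suggested by Li, Chen, and Yang can occur. On one and the same instance, a single normalized MAML step succeeds over an ideal channel, while the server with a noisy receiver suffers (7). However, (7) also holds for $\sigma_g=0$, on other instances. Removing the noise therefore does not lower the worst-case floor.*

**Remark 4.** *Rayleigh fading is sub-Gaussian. With bounded broadcasts and $d\ge N$, part (b) shows that beating the floor by a constant factor requires $\Omega(N)$ rounds. This is the order of the cost of polling the clients one at a time. At fixed total noise power, the number of rounds required by (9) does not grow with $N$.*

**Remark 5.** *These results agree with the known stationarity guarantees for MAML. In our instances the origin is stationary or nearly so, yet it is far from optimal. The bias of the first-order upload at the origin is what points toward a good meta-model.*

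## Numerical results

We evaluate the formulas in (6) for $L=G=1$ and $D=10$. The entries are worst-case bounds, and no training experiments were run.

| $\alpha$ | $K$ | Exact floor, at least | First-order floor, at most | Ratio, at least |
|---|---|---|---|---|
| 0.01 | 1 | 0.050 | 0.00025 | 200 |
| 0.01 | 5 | 0.251 | 0.00625 | 40 |
| 0.1 | 1 | 0.526 | 0.025 | 21 |
| 0.1 | 5 | 2.60 | 0.625 | 4 |

The regime of Remark 2 begins at $K=30$ for $\alpha L=0.1$, at $K=5$ for $\alpha L=0.5$, and at $K=1$ for $\alpha L=1$.

## Conclusion

For smooth convex clients with bounded gradients and $\alpha L\le1$, we determined the worst-case floor of OTA meta-learning with exact uploads, up to an additive term independent of the radius $D$. This floor is linear in $D$, while the first-order floor is bounded independently of $D$. Restoring the Hessians can therefore make the system worse by an arbitrarily large factor, and no processing at the server prevents this.

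The lower bound concerns uncoded uploads from all clients at a common point. It does not cover client scheduling or client-specific broadcasts. It also does not identify the cause of the EMNIST results of Li, Chen, and Yang. The floor under individual access to exact meta-gradients is left open.

## References

Ball, K. 1997. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1–58. Cambridge University Press.

Beikmohammadi, A.; Khirirat, S.; and Magnússon, S. 2026. Personalized federated reinforcement learning via model-agnostic meta-learning: Convergence of exact and Hessian-free meta-policy gradients. *arXiv:2609.22833*.

Devolder, O.; Glineur, F.; and Nesterov, Y. 2014. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146: 37–75.

Fallah, A.; Mokhtari, A.; and Ozdaglar, A. 2020a. On the convergence theory of gradient-based model-agnostic meta-learning algorithms. In *AISTATS*.

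Fallah, A.; Mokhtari, A.; and Ozdaglar, A. 2020b. Personalized federated learning with theoretical guarantees: A model-agnostic meta-learning approach. In *NeurIPS*.

Finn, C.; Abbeel, P.; and Levine, S. 2017. Model-agnostic meta-learning for fast adaptation of deep networks. In *ICML*.

Finn, C.; Rajeswaran, A.; Kakade, S.; and Levine, S. 2019. Online meta-learning. In *ICML*.

Gustafson, K. 1968. The angle of an operator and positive operator products. *Bulletin of the American Mathematical Society*, 74: 488–492.

Krein, M. G. 1969. Angular localization of the spectrum of a multiplicative integral in a Hilbert space. *Functional Analysis and Its Applications*, 3.

Li, Z.; Chen, Z.; and Yang, H. H. First-order personalized federated meta-learning via over-the-air computations.

Metz, L.; Freeman, C. D.; Schoenholz, S. S.; and Kachman, T. 2021. Gradients are not all you need. *arXiv:2111.05803*.

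Mishchenko, K.; Hanzely, S.; and Richtárik, P. 2023. Convergence of first-order algorithms for meta-learning with Moreau envelopes. *arXiv:2301.06806*.

Molybog, I.; and Lavaei, J. 2020. When does MAML objective have benign landscape? *arXiv:2006.00453*.

Nemirovski, A.; and Yudin, D. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

Risteski, A.; and Li, Y. 2016. Algorithms and matching lower bounds for approximately-convex optimization. In *NeurIPS*.

Sery, T.; and Cohen, K. 2020. On analog gradient descent learning over multiple access fading channels. *IEEE Transactions on Signal Processing*, 68: 2897–2911.

Singer, Y.; and Vondrák, J. 2015. Information-theoretic lower bounds for convex optimization with erroneous oracles. In *NeurIPS*.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

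Wang, L.; Cai, Q.; Yang, Z.; and Wang, Z. 2020. On the global optimality of model-agnostic meta-learning. *arXiv:2006.13182*.

Wen, H.; Xing, H.; and Simeone, O. 2024. Pre-training and personalized fine-tuning via over-the-air federated meta-learning: Convergence-generalization trade-offs. *arXiv:2406.11569*.

Zhang, Y.; Mountain, A. J.; Li, B.; and Giannakis, G. B. 2026. Binomial gradient-based meta-learning for enhanced meta-gradient estimation. *arXiv:2604.13263*.

## Appendix

### Proof of Theorem 1

We first build a nearly linear convex function on the plane whose meta-gradient near the origin is a rotated, shortened copy of its slope. Write $e(\omega)=(\cos\omega,\sin\omega)$.

**Lemma 1.** *Let $0<\alpha\lambda<1$ and $\vartheta'=\arcsin\frac{\alpha\lambda}{2-\alpha\lambda}$, and suppose $\Theta'=K\vartheta'<\pi/2$. Let $u=\|u\|e(\omega_0)$ and $\tau>0$ satisfy*
$$\alpha\|u\|/\sqrt2>(2K+1)\tau.\tag{12}$$
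*Then there is a $C^\infty$ function $\varphi:\mathbb R^2\to\mathbb R$ with*
$$\varphi(0)=0,\qquad 0\preceq\nabla^2\varphi\preceq\lambda I,\qquad \|\nabla\varphi-u\|\le\kappa:=2K\lambda\tau,$$
*and with third derivatives bounded by an absolute constant times $\lambda/\tau$. Its meta-function $\Phi$ satisfies*
$$\nabla\Phi(z)=(1-\alpha\lambda)^{K/2}\|u\|\,e(\omega_0-\Theta')\qquad\text{for }\|z\|<\tau/2,\tag{13}$$
$$|\Phi(z)-\Phi(0)-\langle u,z\rangle|\le\kappa\big(\|z\|+2K\alpha\|u\|\big)\qquad\text{for all }z.\tag{14}$$

*Proof.* Put $\omega_*=\pi/4-\vartheta'/2$, so that
$$\tan^2\omega_*=\frac{1-\sin\vartheta'}{1+\sin\vartheta'}=1-\alpha\lambda.$$
For any $\omega$, let $b=e(\omega+\omega_*)$ and $b^\perp=e(\omega+\omega_*+\pi/2)$. Then $e(\omega)=\cos\omega_*\,b-\sin\omega_*\,b^\perp$, and hence
$$(I-\alpha\lambda bb^\top)e(\omega)=\tan\omega_*\big(\sin\omega_*\,b-\cos\omega_*\,b^\perp\big)=\sqrt{1-\alpha\lambda}\;e(\omega-\vartheta').\tag{15}$$

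For $0\le j<K$, define
$$b_j=e\big(\omega_0+\omega_*-(K-1-j)\vartheta'\big),\qquad u_j=u+\lambda\tau b_j+2\lambda\tau\sum_{j<i<K}b_i,$$
and let $u_K=u$. Each $b_i$ makes an angle less than $\pi/4$ with $u$. Thus $\langle b_i,b_j\rangle\ge0$ and $\langle b_i,u_j\rangle\ge\|u\|/\sqrt2$.

Set $p_0=0$, $p_{j+1}=p_j-\alpha u_j$ and $c_j=p_j-u_j/\lambda$. Define
$$P(y)=\langle u,y\rangle+2\lambda\tau\sum_{i<K}\max\{0,\langle b_i,y-c_i\rangle\},\qquad \varphi_0(z)=\min_y\Big\{P(y)+\frac\lambda2\|z-y\|^2\Big\}.$$
As a Moreau envelope, $\varphi_0$ is convex and $\lambda$-smooth, and
$$\nabla\varphi_0(z)=v\iff v\in\partial P(z-v/\lambda).\tag{16}$$
In particular, $\|\nabla\varphi_0-u\|\le\kappa$.

The quantity $\langle b_i,p_j-p_i\rangle$ is at least $\alpha\|u\|/\sqrt2$ for $i>j$, and at most $-\alpha\|u\|/\sqrt2$ for $i<j$. Also, $\|u_i-u_j\|/\lambda\le2K\tau$. So (12) implies that, whenever $\|y-c_j\|<\tau$, the quantity $\langle b_i,y-c_i\rangle$ is positive for $i>j$ and negative for $i<j$. It follows that, for $\|z\|<\tau$,
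$$\nabla\varphi_0(p_j+z)=u_j+\lambda\langle b_j,z\rangle b_j\quad(j<K),\qquad \nabla\varphi_0(p_K+z)=u.\tag{17}$$
To check the first formula, call its right side $v$. The point $p_j+z-v/\lambda=c_j+z-\langle b_j,z\rangle b_j$ is within $\tau$ of $c_j$ and lies on the kink of the $j$-th hinge. The coefficient $\lambda\tau+\lambda\langle b_j,z\rangle$ of that hinge lies in $(0,2\lambda\tau)$, so (16) applies. For the second formula, all hinges vanish near $c_K+z$.

Obtain $\varphi$ by convolving $\varphi_0$ with a standard even mollifier of radius $\tau/2$ and subtracting a constant. This preserves convexity, $\lambda$-smoothness and the gradient bound, and it gives the bound on third derivatives. The gradients in (17) are affine, so they are unchanged for $\|z\|<\tau/2$.

For such $z$, an inner step maps $p_j+z$ to $p_{j+1}+(I-\alpha\lambda b_jb_j^\top)z$. A trajectory starting within $\tau/2$ of the origin therefore stays within $\tau/2$ of $p_0,\dots,p_K$, and
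$$\nabla\Phi(z)=(I-\alpha\lambda b_0b_0^\top)\cdots(I-\alpha\lambda b_{K-1}b_{K-1}^\top)u.$$
Applying (15) $K$ times proves (13).

Finally, let $z_K$ be the adapted point of an arbitrary $z$. Inner steps are nonexpansive, so $\|z_K-p_K\|\le\|z\|$. The gradient bound gives $\|z_K-p_K-z\|\le2K\alpha\kappa$. Since $\varphi-\langle u,\cdot\rangle$ is $\kappa$-Lipschitz, (14) follows. □

**Step 1: Parameters.** Choose $0<\lambda<L$ with $\Theta'<\pi/2$ and $\sin\Theta'\ge(1-\delta/4)\sin\Theta$. Put $\kappa=2K\lambda\tau$ and $E=\kappa(D+2K\alpha G)$. Choose $\tau\in(0,D)$ so small that $\kappa<G$, that (12) holds with $\|u\|=G-\kappa$, and that
$$(G-\kappa)(D-\tau)\sin\Theta'-2E\ge(1-\delta/2)GD\sin\Theta,\qquad 2E\le\delta GD\sin\Theta.\tag{18}$$
If $\sigma_g=0$, set $\eta=0$. Otherwise, choose $0<\eta\le\pi/2-\Theta'$ with
$$\frac{G\eta}{2\sigma_g}\sqrt{T(\mu_h^2+\sigma_h^2)}\le\frac\delta8.\tag{19}$$
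Apply Lemma 1 with $u=(G-\kappa)e(\Theta'+\eta)$. Then $\varphi$ is $G$-Lipschitz, and (13) reads $\nabla\Phi(z)=m\,e(\eta)$ for a constant $0<m\le G$.

We also need a radial function that will conceal $\varphi$ from distant broadcasts. Let $\ell=G/\lambda$ and $W(w)=G\sqrt{\ell^2+\|w\|^2}$. This function is convex, $G$-Lipschitz and $\lambda$-smooth.

Let $\chi(t)=\mathbb E\max\{0,t-U\}$, where $U$ has a smooth even density that is supported on some interval $[-A,A]$ and bounded by $(L-\lambda)/(4G^2)$. Then $\chi\ge0$ and $0\le\chi'\le1$. Moreover, $\chi(t)=0$ for $t\le-A$, and $\chi(t)=t$ for $t\ge A$.

For unrestricted servers, let $B_0=2D$ and $M=\lceil2^{T+3}/\delta\rceil$. For part (b), let $B_0=\max\{2D,R\}$ and $M=1$. In both cases, set
$$\Delta=A/G+\ell+2K\alpha G+3\tau,\qquad B_j=B_0+(2j-1)\Delta\quad(1\le j\le M),\qquad \zeta=\frac{\tau}{4(B_M+\Delta)}.$$
In part (b), $\zeta$ does not depend on $T$.

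**Step 2: Random losses.** Write $N=2k$ and $w=(x,y)\in\mathbb R^k\times\mathbb R^{d-k}$. Draw the following independently:

- a Haar orthogonal $k\times k$ matrix $O$, with columns $a_1,\dots,a_k$;
- a uniform unit vector $s\in\mathbb R^{d-k}$;
- a radius $B$, uniform on $\{B_1,\dots,B_M\}$.

Index the clients by $n=(i,\pm)$ and define
$$\Pi_nw=\big(\pm\langle a_i,x\rangle,\langle s,y\rangle\big),\qquad f_n(w)=W(w)-GB+\chi\big(\varphi(\Pi_nw)-W(w)+GB\big).\tag{20}$$
The rows of $\Pi_n$ are orthonormal. With $\varphi_n=\varphi\circ\Pi_n$, we have
$$\nabla f_n=\chi'\nabla\varphi_n+(1-\chi')\nabla W,$$
$$\nabla^2f_n=\chi'\nabla^2\varphi_n+(1-\chi')\nabla^2W+\chi''(\nabla\varphi_n-\nabla W)(\nabla\varphi_n-\nabla W)^\top.$$
Assumptions 1 and 2 follow, and $f_n\ge-GB$. The derivatives of $\varphi_n$, $W$ and $\chi$ of orders one to three are bounded in operator norm, independently of $T,N,d,B,\eta$. This proves (a).

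**Step 3: The meta-functions.** If $\|w'-w\|\le K\alpha G+\tau$, then
$$\big|\varphi_n(w')-W(w')+G\|w\|\big|\le G\big(\|\Pi_nw\|+\ell+2K\alpha G+2\tau\big).$$
All inner trajectories starting within $\tau$ of $w$ stay in this ball. Let $W_K$ be the meta-function of $W$. By the definition of $\Delta$,
$$\|w\|+\|\Pi_nw\|\le B-\Delta+\tau\ \Longrightarrow\ F_n=\Phi\circ\Pi_n\ \text{ near }w,\tag{21}$$
$$\|w\|-\|\Pi_nw\|\ge B+\Delta-\tau\ \Longrightarrow\ F_n=W_K-GB\ \text{ near }w.\tag{22}$$

Call $w$ *typical* if $\|\Pi_nw\|\le\zeta\|w\|$ for all $n$. Call it *safe* if it is typical and $\big|\|w\|-B\big|\ge\Delta$. A safe point with $\|w\|<B$ has $\|\Pi_nw\|\le\tau/4$, so (21) and (13) apply. A safe point with $\|w\|>B$ has $\|w\|-\|\Pi_nw\|\ge(1-\zeta)(B+\Delta)$, so (22) applies. At every safe point, therefore,
$$\nabla F_{(i,\pm)}(w)=\begin{cases}m(\pm\cos\eta\;a_i,\ \sin\eta\;s),&\|w\|<B,\\ \nabla W_K(w),&\|w\|\ge B.\end{cases}\tag{23}$$

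Since $B-\Delta\ge2D$, (21) applies at every point of $\mathcal W$. Averaging (14) over the clients cancels the terms in $x$ and gives
$$\big|F(w)-\Phi(0)-(G-\kappa)\sin(\Theta'+\eta)\langle s,y\rangle\big|\le E\qquad(w\in\mathcal W).\tag{24}$$
A typical $w\in\mathcal W$ has $|\langle s,y\rangle|\le\tau$. Comparing it with $(0,-Ds)$ and using (18), we obtain
$$F(w)-F^*\ge(1-\delta/2)GD\sin\Theta\qquad\text{for every typical }w\in\mathcal W.\tag{25}$$

The origin is safe, so $\nabla F(0)=m\sin\eta\,(0,s)$. If $\sigma_g>0$, the point in (8) is thus $(0,-Ds)$. By (24), its excess loss is at most $2E$. Hence (8) holds for every realization of the losses.

**Step 4: Removing the hidden direction.** Let $\mathcal S$ be the event that all broadcasts are safe and the output is typical. We will show that $\Pr(\mathcal S)\ge1-\delta/2$.

Consider a modified run in which the uploads are given by the right side of (23) at every point, safe or not. Under common randomness, it agrees with the real run up to and including the first unsafe broadcast. So $\mathcal S$ has the same probability in both runs.

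Define the *null run* by also deleting the component $m\sin\eta\;s$ from these uploads. If $\sigma_g=0$, this changes nothing. Otherwise, condition on $O,s,B$, the fading and the server's random seed. For any given history, the next signals in the modified and null runs are Gaussian with covariance $\sigma_g^2I$. Their means differ by at most $G\eta\,|N^{-1}\sum_nh_{n,t}|$.

By the chain rule, the relative entropy between the joint laws of the two runs is at most
$$\frac{T(\mu_h^2+\sigma_h^2)G^2\eta^2}{2\sigma_g^2}.$$
Pinsker's inequality and (19) show that the probabilities of $\mathcal S$ differ by at most $\delta/8$. It remains to bound the failure probability in the null run by $3\delta/8$.

**Step 5: The broadcasts avoid the shell.** Fix all randomness except $B$. The null run depends on $B$ only through the answers to the comparisons $\|w^t\|<B$. Over all values of $B$, there are therefore fewer than $2^T$ possible broadcasts. The intervals $(B_j-\Delta,B_j+\Delta)$ are disjoint, so the norm of each broadcast lies in at most one of them. Hence
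$$\Pr\big(\exists t:\ \big|\|w^t\|-B\big|<\Delta\big)\le2^T/M\le\delta/8$$
for unrestricted servers. In part (b), this probability is zero because $R\le B-\Delta$.

**Step 6: The broadcasts and output are typical.** Let $H\in\mathbb R^{k\times T}$ have entries $h_{(i,+),t}-h_{(i,-),t}$. Let $\mathcal V$ be its column space, $Q$ the orthogonal projection onto $\mathcal V$, and $e_1,\dots,e_k$ the standard basis. We claim that, for all large $k$,
$$\Pr\big(\max_i\|Qe_i\|>\zeta/3\big)\le\delta/8.\tag{26}$$

If $\sigma_h=0$, then $Q=0$. Otherwise, $X=H/(\sqrt2\sigma_h)$ has i.i.d. entries with mean zero and variance one. Its rows $X_i$ and smallest singular value satisfy $\|Qe_i\|\le\|X_i\|/s_{\min}(X)$. It thus suffices to have
$$s_{\min}(X)\ge\sqrt k/2,\qquad \max_i\|X_i\|\le\zeta\sqrt k/6.\tag{27}$$
For fixed $T$, the law of large numbers gives $X^\top X/k\to I$. Since $\mathbb E\|X_1\|^2<\infty$, we also have $k\Pr(\|X_1\|^2>\zeta^2k/36)\to0$. This proves (26).

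For sub-Gaussian fading we use two standard bounds (Vershynin 2018, Theorems 4.6.1 and 3.1.1). There is a $C_0\ge1$, depending only on the fading law, such that for every $r\ge0$ and every $i$, each of the events
$$s_{\min}(X)\ge\sqrt k-C_0(\sqrt T+r),\qquad \|X_i\|\le\sqrt T+C_0r$$
has probability at least $1-2e^{-r^2}$. Take $r=\zeta\sqrt k/(12C_0)$ and $k\ge(12C_0/\zeta)^2T$. Then (27) fails with probability at most
$$2(k+1)\exp\big(-\zeta^2k/(144C_0^2)\big).\tag{28}$$

The null run depends on $O$ only through $OH$, and it does not depend on $s$. Condition on the fading, the noise, the seed, $B$ and the restriction of $O$ to $\mathcal V$. The $T$ broadcasts and the output are then fixed, and $s$ is still uniform. Each vector $O(I-Q)e_i$ is uniform on a sphere of radius at most one in $(O\mathcal V)^\perp$. This subspace has dimension at least $k/2$ if $k\ge2T$ or $\sigma_h=0$. Also, $d-k\ge k$.

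A uniform unit vector $Z\in\mathbb R^p$ satisfies $\Pr(|\langle Z,v\rangle|>r\|v\|)\le2e^{-pr^2/2}$ for every fixed $v$ (Ball 1997, Lemma 2.2). So, except with probability at most
$$2(T+1)(k+1)\exp(-k\zeta^2/36),\tag{29}$$
each of the $T+1$ points $w=(x,y)$ satisfies
$$|\langle s,y\rangle|\le\zeta\|w\|/3,\qquad |\langle O(I-Q)e_i,x\rangle|\le\zeta\|w\|/3\quad\text{for all }i.$$
Since $a_i=OQe_i+O(I-Q)e_i$, these inequalities and $\max_i\|Qe_i\|\le\zeta/3$ make all the points typical.

**Step 7: Conclusion.** Choose $N_0$ so that, for all $k\ge N_0/2$, the dimension condition and (26) hold and (29) is at most $\delta/8$. This choice does not depend on $\sigma_g$, $d$ or the server.

In part (b), $\zeta$ is independent of $T$. By (28) and (29), $N_0=CT$ then suffices. If $\sigma_h=0$, only (29) matters, and $N_0=C\log(T+1)$ suffices.

Steps 4 to 6 give $\Pr(\mathcal S)\ge1-\delta/2$ in the real run. The excess loss is always nonnegative, so (25) yields
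$$\mathbb E[F(\hat w)-F^*]\ge(1-\delta/2)^2GD\sin\Theta\ge(1-\delta)GD\sin\Theta.$$
This expectation includes the choice of $(O,s,B)$, so some fixed choice satisfies (7). When $\sigma_g>0$, it also satisfies (8), which proves (c). □

### Proof of Theorem 2

We first show that the first-order upload is an approximate subgradient of the meta-function.

**Lemma 2.** *Under Assumptions 1 and 2, for all $n$, $w$ and $v$,*
$$F_n(w)-F_n(v)\le\langle\nabla\hat F_n(w),w-v\rangle+\varepsilon.\tag{30}$$

*Proof.* Write $u=\nabla\hat F_n(w)$, $u'=\nabla\hat F_n(v)$, $r=w-w_{n,K}$ and $r'=v-v_{n,K}$. A convex $L$-smooth function satisfies
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2$$
(Nesterov 2004, Theorem 2.1.5). Applying this at the two adapted points gives
$$F_n(w)-F_n(v)-\langle u,w-v\rangle\le\langle u,r'-r\rangle-\frac1{2L}\|u'-u\|^2.\tag{31}$$
Since $\|r\|,\|r'\|\le K\alpha G$, the right side is at most $2K\alpha G^2$.

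Smoothness also gives $\|\nabla f_n(w_{n,j})-u\|\le K\alpha LG$ for every $j\le K$. Hence $\|r-K\alpha u\|\le K^2\alpha^2LG$, and likewise for $r'$ and $u'$. The right side of (31) is therefore at most
$$2K^2\alpha^2LG^2+K\alpha G\|u'-u\|-\frac1{2L}\|u'-u\|^2\le\frac52K^2\alpha^2LG^2.\qquad\square$$

The next lemma is a form of the subadditivity of operator angles (Gustafson 1968; Krein 1969). We prove it because we need one explicit gain that works for all clients.

**Lemma 3.** *Under Assumption 1, the gain in Theorem 2(b) satisfies $\|\gamma J_n(w)-I\|\le\sin\Theta$.*

*Proof.* The case $\Theta=\pi/2$ is immediate. Otherwise $\Theta=K\vartheta$ and $q=\alpha L<1$. For $0<a<\pi$, define
$$S_a(x,y)=\frac{\cos a\,(\|x\|^2+\|y\|^2)-2\langle x,y\rangle}{\sin a}.$$
For $a,b>0$ with $a+b<\pi$, completing the square in $y$ gives
$$S_a(x,y)+S_b(y,z)=S_{a+b}(x,z)+\frac{\|\sin(a+b)\,y-\sin b\;x-\sin a\;z\|^2}{\sin a\,\sin b\,\sin(a+b)}.\tag{32}$$

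Each factor $Y$ in (4) is symmetric with spectrum in $[1-q,1]$. Therefore $(Y-(1-q)I)(I-Y)\succeq0$, that is,
$$\|Yx\|^2+(1-q)\|x\|^2\le(2-q)\langle x,Yx\rangle.$$
Since $\cos\vartheta=2\sqrt{1-q}/(2-q)$, this says that $S_\vartheta(x,Yx/\sqrt{1-q})\le0$. Repeated use of (32) gives $S_\Theta(x,z)\le0$ for $z=(1-q)^{-K/2}J_n(w)x$. Consequently,
$$\|\gamma J_n(w)x-x\|^2=\sin^2\Theta\,\|x\|^2+\sin\Theta\cos\Theta\,S_\Theta(x,z)\le\sin^2\Theta\,\|x\|^2.\qquad\square$$

We now prove the theorem. Let $v$ minimize $F$ on $\mathcal W$. Let $z^t=\gamma g^t/\mu_h+cw^t/D$, and let $\bar z^t$ be its conditional mean given the past.

In case (a), $\bar z^t=N^{-1}\sum_n\nabla\hat F_n(w^t)$. Lemma 2 gives
$$\langle\bar z^t,w^t-v\rangle\ge F(w^t)-F^*-\Gamma\tag{33}$$
with $\Gamma=\varepsilon$. Independence of the fading and the noise gives $\mathbb E\|z^t\|^2\le V_1^2$.

In case (b), put $r=\|w^t-v\|$. Lemma 3 gives $\|\gamma\nabla F_n-\nabla\hat F_n\|\le c$. Moreover, $\langle w^t,w^t-v\rangle\ge r^2-Dr$. By Lemma 2,
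$$\langle\bar z^t,w^t-v\rangle\ge F(w^t)-F^*-\varepsilon-2cr+\frac cDr^2\ge F(w^t)-F^*-\varepsilon-cD.$$
Thus (33) holds with $\Gamma=\varepsilon+GD\sin\Theta$. Since $\|\gamma\nabla F_n\|\le2G$ and $\|cw^t/D\|\le G$, we also have $\mathbb E\|z^t\|^2\le V_2^2$.

Let $V$ denote $V_1$ or $V_2$, according to the case. The projection is nonexpansive, so
$$\mathbb E\|w^{t+1}-v\|^2\le\mathbb E\|w^t-v\|^2-2\beta\big(\mathbb E[F(w^t)]-F^*-\Gamma\big)+\beta^2V^2.$$
Summing over $t$ and using $\|w^0-v\|\le D$ gives
$$\frac1T\sum_{t=0}^{T-1}\mathbb E[F(w^t)]-F^*\le\Gamma+\frac{D^2}{2\beta T}+\frac{\beta V^2}2=\Gamma+\frac{DV}{\sqrt T}.$$
This proves (9) and (10). □
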